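# Sharp bounds for the simultaneous scaling of both factors in the SR decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The factors of an SR decomposition $G=SR$ are determined up to a block diagonal scaling. Faßbender, Rozložník and Singer showed how to choose it nearly optimally for one factor. We ask how close a single scaling can come to the optimal spectral condition numbers of both factors when $\kappa_2(G)\le K$. For square matrices of order at least 16 we find the exact worst-case trade-off. In particular, optimality for one factor can force a loss arbitrarily close to $K^2$ in the other, whereas for $K\ge4$ losses of at most $2$ and $K/2$ can always be achieved together. For rectangular matrices the same trade-off is attainable with an extra factor $\sqrt2$, and without this factor if both permitted losses are at least $16/\sqrt{27}$. Neither constant can be lowered uniformly in $K$ and the dimensions.

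## 1. Introduction

Eigenvalue algorithms that preserve Hamiltonian or symplectic structure often use the SR decomposition in place of the QR factorization [3]. Its symplectic factor need not be orthogonal, so both factors may be ill-conditioned even if their product is well-conditioned.

We work with the permuted form of the decomposition. For $m\ge n$ let

$$
J=\begin{pmatrix}0&I_m\\-I_m&0\end{pmatrix},\qquad
\widehat J=I_n\otimes\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
$$

An SR decomposition of $G\in\mathbb R^{2m,2n}$ is a factorization $G=SR$, where $S\in\mathbb R^{2m,2n}$ satisfies $S^TJS=\widehat J$ and $R$ is nonsingular and upper triangular. Let $\mathcal D$ be the group of block diagonal matrices of order $2n$ with blocks

$$
\begin{pmatrix}c_j&f_j\\0&c_j^{-1}\end{pmatrix},\qquad c_j\ne0 .
$$

Each $D\in\mathcal D$ gives another SR decomposition $G=(SD^{-1})(DR)$. Put

$$
\kappa_R=\min_{D\in\mathcal D}\kappa_2(DR),\qquad
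\kappa_S=\min_{D\in\mathcal D}\kappa_2(SD^{-1}).
$$

The minima exist because $\mathcal D$ is closed and both functions tend to infinity with $\kappa_2(D)=\|D\|_2^2$.

Faßbender and Rozložník [5] optimized the conditioning of individual blocks of the factors. Faßbender, Rozložník and Singer [6] then extended the equilibration theorem of van der Sluis [12] to $\mathcal D$. Let $L_j^T$ be the $j$th pair of rows of $R$, and let $q$ be the ratio of the largest to the smallest of the numbers $\det(L_j^TL_j)^{1/4}$. Their Theorem 3.8 gives an explicit $D_r\in\mathcal D$ with

$$
\kappa_2(D_rR)\le\omega_R\kappa_R,\qquad
\omega_R=\sqrt{2n}\;q\sqrt{q^2+\sqrt{q^4-1}} .
$$

Their Theorem 4.5 gives $D_c\in\mathcal D$ with $\kappa_2(SD_c^{-1})\le\omega_C\kappa_S$, where $\omega_C$ is formed in the same way from the pairs of columns of $S$.

A decomposition can use only one scaling, and Remarks 4.1 and 4.6 of [6] point out that a good scaling for one factor may be poor for the other. We determine how far the two theorems can be merged. That is, we ask for which $\alpha_R,\alpha_C\ge1$ a single $D\in\mathcal D$ satisfies

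$$
\kappa_2(DR)\le\alpha_R\kappa_R
\quad\text{and}\quad
\kappa_2(SD^{-1})\le\alpha_C\kappa_S. \tag{1.1}
$$

Given $m$, $n$ and $K>1$, we call the pair $(\alpha_R,\alpha_C)$ *guaranteed* if such a $D$ exists for every SR decomposition of every $G\in\mathbb R^{2m,2n}$ with $\kappa_2(G)\le K$.

Two bounds are elementary. First, take

$$
S=E:=(e_1,e_{m+1},\ldots,e_n,e_{m+n}),\qquad
R=\operatorname{diag}(K^{1/2},K^{-1/2},1,\ldots,1).
$$

Here $\kappa_R=\kappa_S=1$ and $\kappa_2(SD^{-1})\kappa_2(DR)\ge K$ for all $D$. Hence every guaranteed pair satisfies

$$
\alpha_R\alpha_C\ge K. \tag{1.2}
$$

Second, $\kappa_2(DR)$ and $\kappa_2(SD^{-1})$ always differ by a factor of at most $\kappa_2(G)$. Hence $(1,K^2)$ and $(K^2,1)$ are guaranteed.

One can interpolate between these pairs by the geodesic convexity of the logarithm of the condition number. This was proved in a general setting by Doğan, Ergür and Tsigaridas [4]; see [10] for diagonal scalings. If one loss is kept bounded, however, this only bounds the other by $K^{2-o(1)}$ (Example 6.2). We know of no earlier result on (1.1) that goes further.

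The answer is governed by the function

$$
\Phi_K(x)=
\begin{cases}
\dfrac{K^2}{2-x+2\sqrt{(x-1)(K^2-1)}},&1\le x\le\dfrac{2K}{K+1},\\[3mm]
\dfrac Kx,&x\ge\dfrac{2K}{K+1}.
\end{cases} \tag{1.3}
$$

Let $x$ be the smaller and $y$ the larger of $\alpha_R,\alpha_C$. For $m=n\ge8$ we prove that the pair is guaranteed if and only if $y\ge\Phi_K(x)$. For all $m\ge n$ it is guaranteed if $y\ge\sqrt2\,\Phi_K(x)$, and also if $x\ge16/\sqrt{27}$ and $xy\ge K$. For $n\ge32$ and $m\ge2n$, these two constants are the best ones independent of $K$. The lower bounds apply to every way of choosing a scaling, and the upper bounds are constructive.

Section 2 reduces both kinds of bounds to scalar problems. Sections 3 and 4 treat square and rectangular matrices. Section 5 transfers the results to related factorizations, and Section 6 illustrates their size.

## 2. Preliminary lemmata

Throughout, $K>1$ and $x,y\ge1$. We write $\|\cdot\|$ for the spectral norm and $\preceq$ for the positive semidefinite order.

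Call $h:(0,\infty)\to(0,\infty)$ *admissible* if it is concave and $h(r)h(1/r)=1$ for all $r$. Such a function is the minimum of its supporting lines $p+qr$, and positivity forces $p,q\ge0$. Thus $h$ is nondecreasing, and

$$
h^*(r):=r/h(r)=r\,h(1/r)
$$

is admissible too. For $0\le\lambda\le1$ the function

$$
h_\lambda(r)=
\begin{cases}
1-\lambda+\lambda r,&r\ge1,\\
(1-\lambda+\lambda/r)^{-1},&r\le1
\end{cases} \tag{2.1}
$$

is admissible, since both pieces are concave and have value $1$ and slope $\lambda$ at $r=1$.

An admissible function defines a mean of two scalings. The formula is that of the self-adjoint means of Kubo and Ando [9], although we do not require operator monotonicity. The estimate below is an interpolation inequality of the kind used for variable Hilbert scales [8].

**Lemma 2.1.** *Let $D_r,D_c\in\mathcal D$, let $h$ be admissible, and put $W=(D_rD_c^{-1})^T(D_rD_c^{-1})$. Let $h(W)=C^TC$ be the Cholesky factorization. Then $D_h:=CD_c$ belongs to $\mathcal D$, and every nonzero matrix $T$ with $2n$ rows satisfies*

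$$
\|D_hT\|^2\le\|D_cT\|^2\,h\!\left(\frac{\|D_rT\|^2}{\|D_cT\|^2}\right).
$$

*Proof.* Each $2\times2$ block of $W$ has two reciprocal positive eigenvalues. The same is therefore true of $h(W)$, so $C\in\mathcal D$. For a supporting line $p+qr$ of $h$ we have $h(W)\preceq pI+qW$, that is,

$$
D_h^TD_h\preceq pD_c^TD_c+qD_r^TD_r .
$$

Hence $\|D_hT\|^2\le p\|D_cT\|^2+q\|D_rT\|^2$. Now choose a line that supports $h$ at $\|D_rT\|^2/\|D_cT\|^2$. ∎

For $t\ge1$ we write $h^{[t]}(r)=\sqrt{h(rt)h(r/t)}$.

**Lemma 2.2.** *Let $G=SR$ with $\kappa_2(G)\le K$, and let $D_r,D_c\in\mathcal D$. There are $a,b>0$ with $ab=K^2$, and $t\ge1$, such that every admissible $h$ satisfies*

$$
\kappa_2(SD_h^{-1})\le h^{[t]}(a)\,\kappa_2(SD_c^{-1}),\qquad
\kappa_2(D_hR)\le\frac b{h^{[t]}(b)}\,\kappa_2(D_rR).
$$

*If $m=n$, one can take $t=1$.*

*Proof.* Put $U_1=S^\dagger$, $U_2=\widehat JS^T$, $V_1=R$ and $V_2=\widehat JR^{-T}$, where $\dagger$ denotes the pseudoinverse. For $D\in\mathcal D$ we have $D^{-T}=\widehat J^TD\widehat J$, and so

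$$
\kappa_2(SD^{-1})=\|DU_1\|\|DU_2\|,\qquad
\kappa_2(DR)=\|DV_1\|\|DV_2\|.
$$

Define

$$
a_i=\frac{\|D_rU_i\|^2}{\|D_cU_i\|^2},\qquad
b_i=\frac{\|D_cV_i\|^2}{\|D_rV_i\|^2},\qquad i=1,2.
$$

The identities

$$
V_1=U_1G,\quad U_1=V_1G^\dagger,\quad U_2=V_2G^T,\quad V_2=U_2(G^\dagger)^T
$$

give $a_ib_i\le\|G\|^2\|G^\dagger\|^2\le K^2$. By Lemma 2.1 and the monotonicity of $h^*$,

$$
\frac{\|D_hU_i\|^2}{\|D_cU_i\|^2}\le h(a_i),\qquad
\frac{\|D_hV_i\|^2}{\|D_rV_i\|^2}\le b_ih(1/b_i)\le h^*(K^2/a_i).
$$

Write $\{a_1,a_2\}=\{at,a/t\}$ and $b=K^2/a$, and multiply the estimates for $i=1,2$. This gives the asserted bounds. If $m=n$, then $U_1=\widehat J^TS^TJ=-U_2J$, so $a_1=a_2$. ∎

Take $D_r$ and $D_c$ to be optimal. Lemma 2.2 then reduces the upper bounds to a scalar problem: given $a,b>0$ with $ab=K^2$ and $t\ge1$, find an admissible $h$ with

$$
h^{[t]}(a)\le x,\qquad b/h^{[t]}(b)\le y. \tag{2.2}
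$$

Replacing $h$ by $h^*$ interchanges $(a,x)$ and $(b,y)$. We call this the *symmetry* of (2.2). Thus, if (2.2) is solvable for all $a,b,t$, both $(x,y)$ and $(y,x)$ are guaranteed. For $m=n$ only $t=1$ is needed. We may always assume

$$
a>x,\qquad b>y, \tag{2.3}
$$

since otherwise $h(r)=r$ or $h(r)=1$ is a solution.

The next two lemmata provide the matrices for the lower bounds.

**Lemma 2.3.** *Let $M,N\in\mathbb R^{2n,2n}$ be symmetric positive definite. Suppose that $m\ge2n$, or that $m\ge n$ and $\widehat J^TM^{-1}\widehat J=M$. Then there is an SR decomposition $G=SR\in\mathbb R^{2m,2n}$ such that, for all $D\in\mathcal D$,*

$$
\kappa_2(SD^{-1})=\kappa_2(DM^{1/2}),\quad
\kappa_2(DR)=\kappa_2(DN^{1/2}),\quad
\kappa_2(G)^2=\frac{\lambda_{\max}(M^{-1}N)}{\lambda_{\min}(M^{-1}N)}.
$$

*Proof.* Choose an upper triangular $R$ with $RR^T=N$. It suffices to find $S$ with $S^TJS=\widehat J$ and $S^TS=cM^{-1}$ for some $c>0$. Indeed, the Gram matrix of $SD^{-1}$ is then $c(DMD^T)^{-1}$, and $G^TG$ is similar to $cM^{-1}N$.

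If $m\ge2n$, choose $c$ so large that the Hermitian matrix $cM^{-1}+\mathrm i\widehat J$ is positive definite. Write it as $Z^*Z$ with $Z\in\mathbb C^{m,2n}$, and put $S=\binom{\operatorname{Re}Z}{\operatorname{Im}Z}$. Then $Z^*Z=S^TS+\mathrm iS^TJS$, as required.

In the other case, taking square roots gives $\widehat J^TM^{-1/2}\widehat J=M^{1/2}$. Hence $M^{-1/2}\widehat JM^{-1/2}=\widehat J$, and we take $S=EM^{-1/2}$. ∎

An *average in $d$ variables* is a function

$$
\phi(\xi)=\sum_{j=1}^d\bigl(w_j\xi_j+w_j'\xi_j^{-1}\bigr),\qquad \xi\in(0,\infty)^d,
$$

whose $2d$ weights are nonnegative and sum to $1$. The following construction uses orthogonal eigenvectors built from sign patterns, a device that goes back to Forsythe and Straus [7].

**Lemma 2.4.** *Let $\mu_1,\nu_1,\mu_2,\nu_2$ be averages in $d$ variables, and let $\rho\in(0,\infty)^d$ satisfy*

$$
\mu_i(\rho)\le K^2\nu_i(\rho),\qquad i=1,2. \tag{2.4}
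$$

*Assume either*

*(i) $n\ge8d$ and $m\ge2n$, or*

*(ii) $\mu_1=\mu_2$, $\nu_1=\nu_2$ and $m\ge n\ge4d$.*

*If $(x,y)$ or $(y,x)$ is guaranteed, then for every $y'>y$ there is $\xi\in(0,\infty)^d$ with*

$$
\mu_1(\xi)\mu_2(\xi)\le x^2,\qquad
\nu_1(\xi)\nu_2(\xi)\le y'^2\,\nu_1(\rho)\nu_2(\rho). \tag{2.5}
$$

*Proof.* In case (i) regard the averages as four distinct labels and put $k=8$. In case (ii) regard them as two labels and put $k=4$. Let $v_1,\ldots,v_k$ be an orthonormal basis of $\mathbb R^k$ with entries $\pm k^{-1/2}$, taken from a Hadamard matrix. For each label $\phi$ define

$$
g_\phi^\pm=\bigl(\sqrt{w_1},\pm\sqrt{w_1'},\ldots,\sqrt{w_d},\pm\sqrt{w_d'}\bigr)^T,
\qquad z_\phi^\pm=v_l\otimes g_\phi^\pm ,
$$

using each $v_l$ exactly once. Append zeros so that $z_\phi^\pm\in\mathbb R^{2n}$. The $2k$ vectors $z_\phi^\pm$, $\widehat Jz_\phi^\pm$ are orthonormal.

Let $Z_\phi=\operatorname{span}(z_\phi^+,z_\phi^-)$, with orthogonal projector $\Pi_\phi$. For $L\ge K$ define symmetric matrices $M,N$ by their eigenvalues on the following subspaces.

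| | $Z_{\mu_1}$ | $Z_{\nu_1}$ | $\widehat JZ_{\mu_2}$ | $\widehat JZ_{\nu_2}$ | orthogonal complement |
|---|---|---|---|---|---|
| $M$ | $L$ | $L$ | $1/L$ | $1/L$ | $1$ |
| $N$ | $L/K$ | $LK$ | $K/L$ | $1/(LK)$ | $1$ |

Put $M_1=M$ and $M_2=\widehat J^TM^{-1}\widehat J$, and define $N_1,N_2$ likewise. The matrices $M_2,N_2$ are described by the same table with the indices $1,2$ interchanged. In case (ii) they equal $M,N$. The extreme eigenvalues of $M^{-1}N$ are $K^{\pm1}$. Thus Lemma 2.3 applies to both $(M,N)$ and $(N,M)$, and gives $\kappa_2(G)=K$. By hypothesis, some $D\in\mathcal D$ therefore satisfies

$$
\kappa_2(DM^{1/2})\le x\,\kappa_2(M^{1/2})=xL,\qquad
\kappa_2(DN^{1/2})\le y\,\kappa_2(D_\rho N^{1/2}), \tag{2.6}
$$

where

$$
D_\rho=\bigl(I_k\otimes\operatorname{diag}(\rho_1,\rho_1^{-1},\ldots,\rho_d,\rho_d^{-1})^{1/2}\bigr)\oplus I\in\mathcal D .
$$

We first bound the left-hand sides of (2.6). For $X=D^TD$ we have $X^{-1}=\widehat JX\widehat J^T$. Hence

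$$
\kappa_2(DM^{1/2})^2=\lambda_{\max}(XM_1)\lambda_{\max}(XM_2),
$$

and the same holds for $N$. Let $\bar X$ be the arithmetic mean of the first $k$ diagonal blocks of order $2d$ of $X$, and put $\xi_j=\bar X_{2j-1,2j-1}$. In each $2\times2$ block of $X$ the product of the diagonal entries is at least $1$. The arithmetic–harmonic mean inequality gives $\bar X_{2j,2j}\ge1/\xi_j$.

Now $(z_\phi^\pm)^TXz_\phi^\pm=(g_\phi^\pm)^T\bar Xg_\phi^\pm$, and the off-diagonal terms cancel on averaging over the two signs. So one of these two numbers is at least $\phi(\xi)$. Taking Rayleigh quotients of $M_i^{1/2}XM_i^{1/2}$ at $z_{\mu_i}^\pm$ and of $N_i^{1/2}XN_i^{1/2}$ at $z_{\nu_i}^\pm$, we obtain

$$
\kappa_2(DM^{1/2})^2\ge L^2\mu_1(\xi)\mu_2(\xi),\qquad
\kappa_2(DN^{1/2})^2\ge L^2K^2\nu_1(\xi)\nu_2(\xi). \tag{2.7}
$$

Next, $N_i\preceq I+(L/K)\Pi_{\mu_i}+LK\,\Pi_{\nu_i}$. The vectors $D_\rho z_\phi^\pm$ are mutually orthogonal and have squared lengths $\phi(\rho)$. With (2.4) this gives

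$$
\kappa_2(D_\rho N^{1/2})^2\le\prod_{i=1}^2\bigl(\|D_\rho\|^2+LK\nu_i(\rho)\bigr). \tag{2.8}
$$

For sufficiently large $L$, (2.6)–(2.8) imply (2.5). ∎

## 3. Simultaneous scaling for square matrices

We proceed in three steps. We express $\Phi_K$ through a minimization, solve (2.2) for $t=1$, and then construct matching examples.

**Lemma 3.1.** *For $a>1$ and $b=K^2/a$ let*

$$
f(a)=a\left(1+(x-1)\frac{b-1}{a-1}\right).
$$

*Then $\inf_{1<a\le K}f(a)=K^2/\Phi_K(x)$. If $x\le2K/(K+1)$, this is also the infimum over all $a>1$. Moreover, $\Phi_K(x)\ge K/x$ for all $x\ge1$.*

*Proof.* With $u=a-1$ we have

$$
f(a)=2-x+u+\frac{(x-1)(K^2-1)}u .
$$

This decreases for $u<u_0=\sqrt{(x-1)(K^2-1)}$ and increases for $u>u_0$, with infimum $2-x+2u_0$. The condition $u_0\le K-1$ is equivalent to $x\le2K/(K+1)$. Finally, $f(K)=Kx$. ∎

**Proposition 3.2.** *If $x\le y$ and $y\ge\Phi_K(x)$, then (2.2) with $t=1$ is solvable whenever $ab=K^2$.*

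*Proof.* Assume (2.3). If $x\le2K/(K+1)$, Lemma 3.1 gives $f(a)\ge K^2/y$. Otherwise both $x$ and $y$ exceed $2K/(K+1)$, and $xy\ge K$. These conditions are symmetric, so we may drop the assumption $x\le y$ and assume $a\le b$ instead. Then $a\le K$, and again $f(a)\ge Kx\ge K^2/y$.

Take $\lambda=(x-1)/(a-1)\in[0,1)$ in (2.1). Then $h_\lambda(a)=x$ and $b/h_\lambda(b)=K^2/f(a)\le y$. ∎

We can now prove the main result for square matrices.

**Theorem 3.3.** *Let $x=\min(\alpha_R,\alpha_C)$ and $y=\max(\alpha_R,\alpha_C)$.*

*(a) If $m=n$ and $y\ge\Phi_K(x)$, then $(\alpha_R,\alpha_C)$ is guaranteed.*

*(b) If $m\ge n\ge8$ and $(\alpha_R,\alpha_C)$ is guaranteed, then $y\ge\Phi_K(x)$.*

*Proof.* Part (a) follows from Lemma 2.2 and Proposition 3.2.

For (b), let $1<a\le K$, $b=K^2/a$ and $\theta=(a-1)/(b-1)\in(0,1]$. Use Lemma 2.4(ii) with $d=2$ and

$$
\mu_i(\xi)=\theta\xi_1+(1-\theta)\frac{\xi_2+\xi_2^{-1}}2,\qquad
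\nu_i(\xi)=\xi_1^{-1},\qquad \rho=(b,1). \tag{3.1}
$$

Condition (2.4) holds because $\mu_i(\rho)=a=K^2\nu_i(\rho)$. For each $y'>y$ we obtain $\xi_1>0$ with

$$
1+\theta(\xi_1-1)\le x,\qquad b/\xi_1\le y'.
$$

Hence $K^2/y'\le a\xi_1\le f(a)$. Let $y'\downarrow y$ and take the infimum over $a$, using Lemma 3.1. ∎

**Remark 3.4.** Since $\Phi_K(1)=K^2$, the elementary pairs $(1,K^2)$ and $(K^2,1)$ cannot be improved for $n\ge8$. For fixed $0<\varepsilon<1$, however, $\Phi_K(1+\varepsilon)\sim K/(2\sqrt\varepsilon)$ as $K\to\infty$. For square matrices, any fixed tolerance in one factor thus reduces the worst-case loss in the other from order $K^2$ to order $K$.

## 4. Simultaneous scaling for rectangular matrices

For $m>n$ the singular values of $S$ need not occur in reciprocal pairs, and (2.2) must be solved for every $t\ge1$. We derive two sufficient conditions and then give an example for each. The first condition uses the functions $h_\lambda$ again.

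**Proposition 4.1.** *Problem (2.2) is solvable for all $ab=K^2$ and $t\ge1$ if*

$$
xy+K\sqrt{(x^2-1)(y^2-1)}\ge K^2. \tag{4.1}
$$

*Proof.* Assume (2.3) and, by symmetry, $a\le b$. Then $xy<K^2$, so (4.1) forces $x,y>1$. By continuity there is $\lambda\in(0,1)$ with $h_\lambda^{[t]}(a)=x$.

Put $F(r)=h_\lambda(rt)h_\lambda(r/t)$. Since $F(1)=1$ and both $h_\lambda$ and $h_\lambda^*$ are strictly increasing, $1<F(r)<r^2$ for $r>1$. We claim that

$$
s(r)=\frac{r(F(r)-1)}{r^2-F(r)}
$$

is nondecreasing on $(1,\infty)$. For $1<r\le t$, substitution gives $s(r)=\lambda t/(1-\lambda)$. For $r>t$ put

$$
\psi=\frac{(rt-1)(r/t-1)}{r^2-1}\in(0,1).
$$

Then $F=1+\lambda(r^2-1)(1-\psi+\lambda\psi)$, and therefore

$$
s=\frac{\lambda r}{1-\lambda}\cdot\frac{1-\psi+\lambda\psi}{1+\lambda\psi},\qquad
\frac{s'}s=\frac1r-\frac{\psi'}{(1-\psi+\lambda\psi)(1+\lambda\psi)} .
$$

The last denominator is at least $1-\psi$, and differentiation gives $1-\psi-r\psi'=2\psi/(r^2-1)>0$. So $s'\ge0$, which proves the claim.

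Let $\tilde y=b/\sqrt{F(b)}>1$. By the definition of $s$,

$$
a^2=x^2+(x^2-1)\frac a{s(a)},\qquad
b^2=\tilde y^2+(\tilde y^2-1)\,b\,s(b).
$$

The Cauchy–Schwarz inequality and $s(b)\ge s(a)$ yield

$$
K^2=ab\ge x\tilde y+K\sqrt{(x^2-1)(\tilde y^2-1)} .
$$

The right-hand side is strictly increasing in $\tilde y$, so (4.1) implies $\tilde y\le y$. ∎

**Lemma 4.2.** *If $x\le y$ and $y\ge\sqrt2\,\Phi_K(x)$, then (4.1) holds.*

*Proof.* First let $x\ge2K/(K+1)$. Then $y^2\ge xy\ge\sqrt2K$, and

$$
(xy)^2(1-x^{-2})(1-y^{-2})
\ge2K^2\,\frac{(K-1)(3K+1)}{4K^2}\,\frac{K-1}K\ge(K-1)^2 .
$$

The left-hand side of (4.1) is thus at least $K+K(K-1)=K^2$.

Now let $x\le2K/(K+1)$, and put $v=\sqrt{x-1}$ and $\Phi=\Phi_K(x)$. Lemma 3.1 gives $\Phi\ge(K+1)/2$. We have $x^2-1\ge2v^2$ and $\sqrt{\Phi^2-1/2}\ge\Phi-1/(2\Phi)$. So the left-hand side of (4.1) is at least

$$
\sqrt2\,x\Phi+2Kv\Phi-Kv/\Phi\ \ge\ \Phi\,(\sqrt2\,x-2v+2Kv).
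$$

Moreover,

$$
\sqrt2\,x-2v-(2-x)=(\sqrt2-1)-2v+(\sqrt2+1)v^2\ge0 .
$$

It remains to note that $\Phi\,(2-x+2Kv)\ge K^2$ by (1.3). ∎

To reach the hyperbola (1.2) we need more admissible functions. Let $\sigma(u)=1/(1+e^{-u})$, so that

$$
\int_{-\infty}^v\sigma(u)\,du=\log(1+e^v)=-\log(1-\sigma(v)). \tag{4.2}
$$

**Lemma 4.3.** *Let $\ell:\mathbb R\to\mathbb R$ be even and 1-Lipschitz, and put $\eta=\sigma\circ\ell$. Then $h(r)=\exp\int_0^{\log r}\eta(u)\,du$ is admissible.*

*Proof.* Since $\eta$ is even, $h(r)h(1/r)=1$. The function

$$
\log h'(e^u)=\int_0^u\eta+\log\eta(u)-u
$$

is locally Lipschitz, with derivative $(1-\eta)(\ell'-1)\le0$ almost everywhere. Hence $h'$ is nonincreasing. ∎

**Proposition 4.4.** *If $x,y\ge16/\sqrt{27}$ and $xy\ge K$, then (2.2) is solvable for all $ab=K^2$ and $t\ge1$.*

*Proof.* By symmetry and (2.3) we may assume $x<a\le b$. Put $A=\log a$, $B=\log b$, $\tau=\log t$ and $\Delta=B-A\ge0$. For $h$ as in Lemma 4.3 define

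$$
\Theta=2\log h^{[t]}(a)=\int_{\tau-A}^{\tau+A}\eta,\qquad
\Gamma=2\log\frac{h^{[t]}(b)}{h^{[t]}(a)}=\int_{A+\tau}^{B+\tau}\eta+\int_{A-\tau}^{B-\tau}\eta .
$$

It suffices to find $\ell$ with

$$
\Gamma\ge\Delta,\qquad \Theta\le\log(256/27). \tag{4.3}
$$

Indeed, adding a constant $c\ge0$ to $\ell$ does not decrease $\Gamma$, while $\Theta$ increases continuously to $2A$ as $c\to\infty$. For some $c$ we then have $h^{[t]}(a)=x$. For this $c$ we get $h^{[t]}(b)\ge x\sqrt{b/a}$, and so $b/h^{[t]}(b)\le K/x\le y$.

*Case $t\le3$.* Take $\ell(u)=|u|-A$. For $v\ge0$,

$$
\eta(A+\tau+v)+\eta(A-\tau+v)\ge\sigma(\tau)+\sigma(-\tau)=1,
$$

so $\Gamma\ge\Delta$. By (4.2), $h(r)\le1+r/a$ for $r\ge1$, and this is trivial for $r<1$. Hence $e^\Theta\le(1+t)(1+1/t)\le16/3<256/27$.

*Case $t>3$.* We first choose $0<p\le3/4$ and $0<q\le1/4$ such that

$$
p+(1-p)e^{-\Delta}\ge e^{-q\Delta},\qquad \frac{e^{q\Delta}}{1-p}\le4. \tag{4.4}
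$$

Put $z=e^{-\Delta/4}$. If $z<1/2$, take $p=1/2$ and $q=(\log2)/\Delta$. If $z\ge1/2$, take $q=1/4$ and $1-p=(1+z+z^2+z^3)^{-1}$. For this second choice the first relation in (4.4) is an equality, and the other is equivalent to $(z-1)(z^2+2z-1)\le0$, which holds on $[1/2,1]$.

Let $\mathcal I=[A-\tau,B-\tau]$, $P=\sigma^{-1}(p)\le\log3$ and $Q=\sigma^{-1}(q)\le-\log3$. Define the even 1-Lipschitz function

$$
\ell(u)=\max\bigl\{P+|u|-A-\tau,\ Q-\operatorname{dist}(u,\mathcal I\cup-\mathcal I)\bigr\}.
$$

Using the first term on $[A+\tau,B+\tau]$ and the second on $\mathcal I$, we obtain from (4.2) and (4.4)

$$
\Gamma\ge\log(1-p+pe^\Delta)+q\Delta\ge\Delta .
$$

Now let $u\ge\tau-A$. Then $\operatorname{dist}(u,-\mathcal I)=u-\tau+A$. Since $\tau>\log3$, both $Q-\operatorname{dist}(u,-\mathcal I)$ and $P-u-A-\tau$ are at most $-\log3-(u-\tau+A)$. Consequently,

$$
\eta(u)\le\sigma(P+u-A-\tau)+\sigma\bigl(Q-\operatorname{dist}(u,\mathcal I)\bigr)+\sigma\bigl(-\log3-(u-\tau+A)\bigr).
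$$

Integrate the three terms over $(-\infty,\tau+A]$, $\mathbb R$ and $[\tau-A,\infty)$, respectively. By (4.2) and (4.4),

$$
\Theta\le-\log(1-p)+\bigl(q\Delta-2\log(1-q)\bigr)+\log\tfrac43
\le\log4+3\log\tfrac43=\log\tfrac{256}{27}.
$$

This proves (4.3). ∎

We turn to the two examples.

**Proposition 4.5.** *Let $n\ge24$, $m\ge2n$ and $1<x<\sqrt2$. Put $w=x^2-1$ and $\theta=K^{-2/3}$, and let $K$ be so large that $w+\theta\le1$. If $(x,y)$ or $(y,x)$ is guaranteed, then*

$$
y\ge K\,\frac{2\sqrt{w(1-\theta)}}{2w+\theta}.
$$

*For fixed $x$ and $K\to\infty$, this bound is asymptotic to $K/\sqrt{x^2-1}$.*

*Proof.* Use Lemma 2.4(i) with $d=3$, $\rho=(K^2,(1-\theta)/\theta,1)$ and

$$
\mu_2=\frac{\xi_3+\xi_3^{-1}}2,\qquad
\mu_1=\theta\xi_1+w\xi_2+(1-w-\theta)\mu_2,\qquad
\nu_1=\xi_2^{-1},\qquad \nu_2=\xi_1^{-1}.
$$

Condition (2.4) holds because $\mu_2(\rho)/\nu_2(\rho)=K^2$ and

$$
\mu_1(\rho)/\nu_1(\rho)\le\rho_2(\theta K^2+\rho_2+1)\le(1-\theta)K^2+\theta^{-2}=K^2 .
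$$

Since $\mu_2\ge1$, the first inequality in (2.5) gives $\theta\xi_1+w\xi_2\le2w+\theta$. Hence $4\theta w\,\xi_1\xi_2\le(2w+\theta)^2$. The second inequality now gives

$$
y'^2\ge\frac{\rho_1\rho_2}{\xi_1\xi_2}\ge\frac{4w(1-\theta)K^2}{(2w+\theta)^2}.
$$

Let $y'\downarrow y$. ∎

**Proposition 4.6.** *Let $n\ge32$, $m\ge2n$ and $1\le x<16/\sqrt{27}$. For all sufficiently large $K$, neither $(x,K/x)$ nor $(K/x,x)$ is guaranteed.*

*Proof.* Fix $0<\varepsilon\le1$ with $x(1+3\varepsilon)^3<16/\sqrt{27}$. We use Lemma 2.4(i) with $d=4$, $\rho=(T,T^2,T^3,1)$ and

$$
\mu_1=\frac{\xi_3+3\varepsilon\xi_2}{1+3\varepsilon},\quad
\nu_1=\frac{\xi_1^{-1}+\varepsilon\xi_2^{-1}}{1+\varepsilon},\quad
\mu_2=\frac{\xi_1+\varepsilon(\xi_4+\xi_4^{-1})}{1+2\varepsilon},\quad
\nu_2=\xi_3^{-1}.
$$

Put $K^2=\max_i\mu_i(\rho)/\nu_i(\rho)$, so that (2.4) holds. As $T\to\infty$, the two ratios are asymptotic to $T^4(1+\varepsilon)/(1+3\varepsilon)$ and $T^4/(1+2\varepsilon)$, and the first of these is larger. By continuity, every sufficiently large $K$ arises from some $T\ge1$. Moreover,

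$$
K^2\nu_1(\rho)\nu_2(\rho)\longrightarrow\frac1{1+3\varepsilon}.
$$

Suppose that one of the two pairs is guaranteed. If $K$ is large and $y'$ is close enough to $K/x$, multiplying the inequalities (2.5) gives

$$
\mu_1(\xi)\mu_2(\xi)\nu_1(\xi)\nu_2(\xi)\le\frac{1+\varepsilon^2}{1+3\varepsilon}.
$$

Since $\xi_4+\xi_4^{-1}\ge2$, it follows that

$$
\Bigl(1+\frac{2\varepsilon}{\xi_1}\Bigr)\Bigl(1+\frac{\varepsilon\xi_1}{\xi_2}\Bigr)\Bigl(1+\frac{3\varepsilon\xi_2}{\xi_3}\Bigr)
\le(1+\varepsilon)(1+2\varepsilon)(1+\varepsilon^2)\le1+3\varepsilon+9\varepsilon^2 .
$$

Expand the left-hand side and drop the terms containing $\varepsilon^2$ and $\varepsilon^3$, which are positive. The arithmetic–geometric mean inequality then gives

$$
3(1+3\varepsilon)\ge\frac1{\xi_1}+\frac1{\xi_1}+\frac{\xi_1}{\xi_2}+\frac{3\xi_2}{\xi_3}\ge4\Bigl(\frac3{\xi_1\xi_3}\Bigr)^{1/4}.
$$

Therefore

$$
x^2\ge\mu_1(\xi)\mu_2(\xi)\ge\frac{\xi_1\xi_3}{(1+3\varepsilon)^2}\ge\frac{256}{27(1+3\varepsilon)^6},
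$$

contrary to the choice of $\varepsilon$. ∎

Together these statements give the main result of the section.

**Theorem 4.7.** *Let $x=\min(\alpha_R,\alpha_C)$ and $y=\max(\alpha_R,\alpha_C)$. For all $m\ge n\ge1$, the pair $(\alpha_R,\alpha_C)$ is guaranteed in each of the following cases:*

*(a) $y\ge\sqrt2\,\Phi_K(x)$;*

*(b) $x\ge16/\sqrt{27}$ and $xy\ge K$.*

*For any fixed $n\ge32$ and $m\ge2n$, neither $\sqrt2$ nor $16/\sqrt{27}$ can be replaced by a smaller constant independent of $K$.*

*Proof.* By Lemma 2.2, case (a) follows from Proposition 4.1 and Lemma 4.2, and case (b) from Proposition 4.4.

As $K\to\infty$, the bound in Proposition 4.5 divided by $\Phi_K(x)$ tends to $2/\sqrt{x+1}$. This tends to $\sqrt2$ as $x\downarrow1$, so the constant in (a) is sharp. The constant in (b) is sharp by Proposition 4.6. ∎

**Remark 4.8.** Lemma 2.2 does not require $D_r$ and $D_c$ to be optimal. Apply it to the explicit scalings of [6]. Under the hypotheses of Theorem 3.3(a), or of either case of Theorem 4.7, we obtain one scaling with

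$$
\kappa_2(D_hR)\le\alpha_R\,\omega_R\,\kappa_R,\qquad
\kappa_2(SD_h^{-1})\le\alpha_C\,\omega_C\,\kappa_S .
$$

The function $h$ is found from $K$ and the extreme singular values of $SD_r^{-1}$ and $SD_c^{-1}$ by solving at most one scalar equation. Forming $D_h$ then takes $n$ independent computations with $2\times2$ matrices.

## 5. Connections to related factorizations

### 5.1. Symplectic QR factorization

The symplectic QR factorization [11] has the form $G\Pi=QR$, where $\Pi$ is a permutation matrix and $Q$ is a row permutation of a matrix $S$ as above. Permutations preserve singular values. Theorems 3.3 and 4.7 therefore apply to $QD^{-1}$ and $DR$, with the pivot order held fixed.

### 5.2. Skew-symmetric Cholesky-like factorization

An SR decomposition can be computed from the factorization $G^TJG=R^T\widehat JR$ of [2] by setting $S=GR^{-1}$; see [1]. In this approach it is natural to scale $R$ before $S$ is formed. Theorem 3.3(b) shows what this can cost. For $n\ge8$ and $1\le y<K^2$ there is a matrix $G$ with $\kappa_2(G)\le K$ such that every optimal scaling $D$ of the Cholesky-like factor gives $\kappa_2(SD^{-1})>y\,\kappa_S$.

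## 6. Numerical examples

The numbers in this section are evaluations of the bounds proved above.

**Example 6.1.** Use the construction of Lemma 2.4 with the averages (3.1) and

$$
m=n=8,\qquad K=100,\qquad a=2,\qquad b=5000,\qquad L=10^6 .
$$

It gives a $16\times16$ matrix $G=SR$ with $\kappa_2(G)=100$ and $\kappa_2(S)=10^6$.

If $D$ is optimal for $S$, then (2.7) forces $\xi_1\le1$, and hence $\kappa_2(DR)\ge10^8$. The condition numbers of the two factors differ by a factor of at most $100$, so this also shows that $\kappa_S=10^6$. On the other hand, (2.8) gives

$$
\kappa_2(D_\rho R)\le2.5\cdot10^4,\qquad\text{and thus}\qquad
\kappa_2(SD_\rho^{-1})\le2.5\cdot10^6 .
$$

Giving up a factor of at most $2.5$ in $S$ gains a factor of at least $4000$ in $R$.

**Example 6.2.** Geodesic interpolation between $D_c$ and $D_r$ corresponds to $h(r)=r^\theta$ with $0\le\theta\le1$. For $a,b>1$, such a function solves (2.2) for some $\theta$ exactly when

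$$
\frac{\log x}{\log a}+\frac{\log y}{\log b}\ge1 .
$$

This holds for all $a,b>1$ with $ab=K^2$ exactly when $\sqrt{\log x}+\sqrt{\log y}\ge\sqrt{2\log K}$. The table compares the resulting value of $y$ with the sharp value for $m=n\ge8$, when $K=10^4$.

| $x$ | $1$ | $1.01$ | $1.25$ | $2$ | $10$ | $100$ |
|---|---|---|---|---|---|---|
| geodesic bound | $10^8$ | $4.3\cdot10^7$ | $2.2\cdot10^6$ | $1.6\cdot10^5$ | $2.2\cdot10^3$ | $10^2$ |
| $\Phi_K(x)$ | $10^8$ | $5.0\cdot10^4$ | $1.0\cdot10^4$ | $5.0\cdot10^3$ | $10^3$ | $10^2$ |

## 7. Concluding remarks

The two scaling theorems of [6] can be combined only at a price that depends on $\kappa_2(G)$. By (1.2) and Theorems 3.3 and 4.7, the condition $\alpha_R\alpha_C\ge K$ is necessary and sufficient in every dimension once both permitted losses are at least $16/\sqrt{27}$. For square matrices the threshold $2K/(K+1)$ suffices.

Below these thresholds we have determined the trade-off exactly for $m=n\ge8$, and within a factor $\sqrt2$ for $m>n\ge8$. In that range, the exact curves for $n<8$ and for rectangular matrices are not determined here.
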